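# Exact Convergence Rate of the Regularized Nonparametric EM Algorithm for Mixing Distribution Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized nonparametric EM algorithm estimates a latent trait distribution by averaging each EM step with the uniform density. Wilkins-Reeves, Chen and Chan (2021) state that it converges weakly to a unique maximizer for every continuous measurement model, and give no rate. We prove that convergence is geometric exactly when the limiting density $p^*$ is bounded. It then holds in the supremum norm, with rate $1-\mu/\{(1+\mu)\|p^*\|_\infty\}$, where $\mu$ is the regularization parameter. This rate is attained from generic initial densities. For the binomial and Laplace models it is attained from the uniform density on every data set, unless that density is already optimal. We also find the precise smoothness required. If a modulus of continuity satisfies Osgood's condition, every model with that modulus gives geometric convergence. Otherwise uniqueness and weak convergence can both fail, so continuity alone is insufficient. Finally, we compute the worst-case rate over log-Lipschitz models in closed form.

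**Keywords:** Nonparametric EM algorithm, mixing distribution, convergence rate, Osgood condition.

## 1. Introduction

Mixing distribution estimation is the task of recovering the law of a latent variable from noisy measurements of it. In data harmonization the latent variable is a cognitive trait and the measurements are test scores. Two tests are linked by matching the quantiles of their latent distributions. This calls for continuous estimates, whereas the nonparametric maximum likelihood estimator is often discrete (Laird, 1978; Lindsay, 1983).

This study is motivated by the remedy of Wilkins-Reeves, Chen and Chan (2021), hereafter WCC. They penalize the likelihood by a Kullback–Leibler divergence from the uniform distribution and maximize it with an EM algorithm. Their main theorem (Theorem 2.4 there) asserts that, for a continuous measurement model, the likelihood values converge and the iterates converge weakly to a unique maximizer. They observe that convergence may be very slow, but do not quantify it.

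The unregularized algorithm has been studied by Chung and Lindsay (2015), Chae, Martin and Walker (2017) and Pouchol and Verdier (2019), among others. Aubin-Frankowski, Korba and Léger (2022) give a sublinear rate for it. With finitely many mixture components, the regularized update and its convergence go back to Byrne (1993). General geometric bounds for EM are available under relative strong convexity (Kunstner, Kumar and Schmidt, 2021) or a logarithmic Sobolev inequality (Caprio and Johansen, 2024).

When all observed scores coincide, the regularized update is Kingman's (1978) model of selection and mutation. That case becomes linear after a rescaling and is well understood. See Dereich and Mörters (2013) and, for geometric and algebraic rates in continuous time, Cloez and Gabriel (2022). The rescaling is unavailable with two or more distinct scores, and we know of no earlier geometric rate for the regularized algorithm in that setting.

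Section 2 characterizes geometric convergence for all measurable models and identifies its rate. It also determines how much smoothness the conclusion of WCC needs. Section 3 evaluates the rate for the measurement models used in practice. The proofs are in the supplement.

## 2. Methods

Let $\hat p$ be the empirical distribution of scores in $\{0,\dots,N\}$. Sums, maxima and minima over $y$ range over the support of $\hat p$. Integrals with no indicated measure are Lebesgue integrals on $[0,1]$, and $\|\cdot\|_\infty$ is the essential supremum. We write $\mathcal D$ for Kullback–Leibler divergence and $P_U$ for the uniform distribution.

### 2.1. Measurement Assumption Model

A measurement model is a family of Borel functions $k_y(\gamma)=p_A(y|\gamma)$, giving the probability of score $y$ at trait $\gamma\in[0,1]$. Our only standing assumption is that $\int k_y>0$ for each observed $y$. The main examples are the binomial model and the measurement kernel models of WCC,
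$$p_A(y|\gamma)\propto K\left(\frac{y-N\gamma}{h}\right).\tag{1}$$

### 2.2. Regularized Latent Trait Model

Write a probability measure on $[0,1]$ as $P=p\,d\gamma+P_s$ with $P_s$ singular, and let $m_P(y)=\int k_y\,dP$. For $\mu>0$ the regularized likelihood is
$$\ell_{n,\mu}[P]=\sum_y\hat p(y)\log m_P(y)-\mu\mathcal D(P_U\|P)=\sum_y\hat p(y)\log m_P(y)+\mu\int\log p .$$
Set $\beta=\mu/(1+\mu)$ and $v_y=(1-\beta)\hat p(y)$. The regularized EM algorithm is
$$p_{t+1}=a_tp_t+\beta,\qquad a_t=\sum_y\frac{v_yk_y}{m_t(y)},\qquad m_t(y)=\int k_yp_t .\tag{2}$$

Unless stated otherwise, the initial density lies in
$$\mathcal S_B=\Big\{p_0:\ \beta\le p_0\le B,\ \int p_0=1\Big\}$$
for some $B>1$. Every bounded density with $m_0>0$ enters such a set after one step.

Let $P_t=p_t\,d\gamma$. Let $\ell^*$ be the supremum of $\ell_{n,\mu}$ over densities, and put $\Delta_t=\ell^*-\ell_{n,\mu}[P_t]$.

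#### 2.2.1. The limit of the iterates

**Proposition 2.1.** *There is a positive vector $m^*$, independent of $p_0$, such that the functions*
$$a=\sum_y\frac{v_yk_y}{m^*(y)},\qquad p^*=\frac{\beta}{1-a}$$
*satisfy $a<1$ a.e. and $\int p^*\le1$, and*
$$\Delta_t\to0,\qquad m_t\to m^*,\qquad \|1/p_t-1/p^*\|_\infty\to0,\qquad \|p_t-p^*\|_1\to1-\int p^* .$$
*If $p^*$ is bounded, it is a density with marginal $m^*$, and it is the unique maximizer among densities.*

*If the $k_y$ are continuous, $\ell^*$ is also the maximum over all probability measures. The maximizers are then the probability measures $p^*d\gamma+P_s$ with marginal $m^*$ and with $P_s$ carried by $\{a=1\}$. Every weak limit point of $(P_t)$ is a maximizer.*

**Remark.** This form of maximizer is familiar from Burg entropy problems, where divergence of the integral of a reciprocal is the usual way to exclude a singular part (Borwein and Lewis, 1993; Karlsson, Lindquist and Ringh, 2015). The latter authors also note that the singular part need not be unique.

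#### 2.2.2. The rate of convergence

Let $P^*=p^*d\gamma$ and define
$$\rho=\|a\|_\infty=1-\frac{\mu}{(1+\mu)\|p^*\|_\infty}\in(0,1].\tag{3}$$
When $p^*$ is bounded, write $\mathcal D_t=\mathcal D(P^*\|P_t)$.

**Definition 2.2 (Exact Rate).** The iterates have **exact rate** $\rho$ if $\mathcal D_t>0$ for all $t$ and
$$\frac{\mathcal D_{t+1}}{\mathcal D_t}\to\rho^2,\qquad \Delta_t^{1/t}\to\rho^2,\qquad \|p_t-p^*\|_1^{1/t}\to\rho,\qquad \|p_t-p^*\|_\infty^{1/t}\to\rho .$$

Our main theorem makes no smoothness or identifiability assumption.

**Theorem 2.3.** *Let $\mu>0$.*

*(a) Suppose $p^*$ is bounded. Then for all $p_0\in\mathcal S_B$ and $t\ge0$,*
$$\mathcal D_{t+1}\le\rho\,\mathcal D_t,\qquad \frac{\Delta_t}{1+\mu}\le\mathcal D_t\le\rho^t\log\frac1{1-\rho}.\tag{4}$$
*Moreover, for a constant $C$ depending only on $\rho$, $\mu$, $B$ and $\min_y\hat p(y)$,*
$$\Delta_t+\mathcal D_t\le C\rho^{2t},\qquad \|p_t-p^*\|_1\le C\rho^t,\qquad \|p_t-p^*\|_\infty\le C(1+t)\rho^t .\tag{5}$$

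*(b) Suppose $p^*$ is bounded. Then the initial densities that give exact rate $\rho$ contain a dense $G_\delta$ subset of $(\mathcal S_B,\|\cdot\|_\infty)$.*

*(c) Suppose $p^*$ is unbounded. Then $\limsup_t\Delta_t^{1/t}=1$ for every $p_0\in\mathcal S_B$.*

The data and the measurement model therefore affect the rate only through the height of the tallest peak of the estimate.

**Remark.** The inequality $\mathcal D_t-\mathcal D_{t+1}\ge\Delta_t/(1+\mu)$ behind (4) is due, in finite dimensions, to Csiszár and Tusnády (1984) and Byrne (1993). We turn it into a contraction as in the relative strong convexity argument of Lu, Freund and Nesterov (2018). This yields only half of the true exponent. For continuous models with bounded $p^*$, the contraction also holds from any initial probability measure with $m_0>0$, including a discrete one (Section A.2).

**Remark.** In parametric problems the local rate of EM is an eigenvalue of the linearized update (Dempster, Laird and Rubin, 1977). Here the linearization is multiplication by $a$ minus an operator of finite rank, and $\rho$ need not be an eigenvalue or an isolated point of the spectrum.

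#### 2.2.3. The smoothness required

Let $\omega:[0,1]\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$. A model *has modulus* $\omega$ if $|k_y(\gamma)-k_y(\gamma')|\le A\,\omega(|\gamma-\gamma'|)$ for some constant $A$ and all $y,\gamma,\gamma'$.

**Theorem 2.4.** *Fix $\mu>0$.*

*(a) Suppose $\int_0^1dx/\omega(x)=\infty$ (Osgood's condition). Then for every model with modulus $\omega$ and every $\hat p$, the density $p^*$ is continuous and bounded, and $P^*$ is the unique maximizer over all probability measures. In particular, Theorem 2.3(a) and (b) apply.*

*(b) Suppose $\int_0^1dx/\omega(x)<\infty$. Then there are a model with modulus $\omega$ and $N=1$, and a data set, for which there are infinitely many maximizers, none has a density, and the iterates from $p_0\equiv1$ have no weak limit.*

Lipschitz models fall under (a). Hölder continuity of any order below one falls under (b).

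**Remark.** Part (b) shows that Theorem 2.4 of WCC needs an extra hypothesis. The penalty ignores $P_s$, so it is not strictly convex on measures. By Proposition 2.1, their statement about likelihood values is correct, and so is weak convergence whenever the maximizer is unique. The models selected in their data analysis satisfy (a).

#### 2.2.4. Starting from the uniform density

A statement about generic initial densities says nothing about the natural choice $p_0\equiv1$. We treat that choice under an algebraic condition.

**Definition 2.5 (Piecewise Rational Model).** A model is **piecewise rational** if $[0,1]$ is a finite union of nondegenerate closed intervals, on each of which $k_y=R_y\circ\chi$ for all $y$. Here $\chi$ is a continuous real function and the $R_y$ are rational functions with no poles on its range. Both may depend on the interval. The model is **piecewise polynomial** if the $R_y$ can be taken to be polynomials.

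**Theorem 2.6.** *Let the model be Lipschitz and piecewise rational, and let $p_0\equiv1$. For each $\hat p$ there is a set $\mathcal E\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that for every $\mu\notin\mathcal E$ either $p^*\equiv1$ or the iterates have exact rate $\rho$. For piecewise polynomial models one can take $\mathcal E=\emptyset$.*

The proof continues the iterates to complex values of the trait, in the spirit of the Bernstein–Walsh theory of approximation (Walsh, 1935). A faster rate would force an analytic function to vanish identically, although it equals $-\beta$ at a complex pole of $p^*$.

### 2.3. Score Conversion

These rates pass to the map used for harmonization. Suppose two tests have bounded limiting densities and rates $\rho_Y,\rho_Z$. Let $F_t,G_t$ be the distribution functions of their iterates, and let $F^*,G^*$ be the limits. Put $\phi_t=G_t^{-1}\circ F_t$ and $\phi^*=(G^*)^{-1}\circ F^*$. We have
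$$G_t\circ\phi_t-G_t\circ\phi^*=F_t-F^*+(G^*-G_t)\circ\phi^*,$$
and $G_t$ has density at least $\beta_Z=\mu_Z/(1+\mu_Z)$. Hence
$$\|\phi_t-\phi^*\|_\infty\le\frac{\|F_t-F^*\|_\infty+\|G_t-G^*\|_\infty}{\beta_Z}=O\big(\max(\rho_Y,\rho_Z)^t\big).$$

## 3. Application to Measurement Kernel Models

### 3.1. Standard kernels

**Corollary 3.1.** *Theorems 2.4(a) and 2.6 apply to the binomial model, and to (1) with the Gaussian, Laplace, triangular or Epanechnikov kernel, provided $h>1/2$ for the last two. In the binomial, Laplace and triangular cases $\mathcal E=\emptyset$.*

WCC select a binomial model for one test and a Laplace model for the other. For both, (3) is the exact rate from the uniform density for every data set and every $\mu$, unless that density is already the maximizer.

### 3.2. The worst case over data sets

**Theorem 3.2.** *Suppose each $\log k_y$ is $L$-Lipschitz, with $L>0$. Then for all $N$, $\hat p$ and $\mu$,*
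$$\rho\le1-\frac{e^L-1}{e^{L(1+\mu)/\mu}-1}.$$
*For every $L$ and $\mu$ there are such a model and a data set for which the right side is the exact rate from $p_0\equiv1$.*

One may take $L=2N/h$ for the Laplace kernel $e^{-|x|}$ and $L=N^2/h^2$ for the Gaussian kernel $e^{-x^2/2}$.

### 3.3. Effect of the regularization parameter

Theorem 3.2 allows $1-\rho$ to be exponentially small in $1/\mu$. To see when this occurs, fix the model and the data, and assume the following.

- **(S1)** Each $k_y$ is $C^2$, and $\ell_{n,0}$ has a unique maximizer $\hat P=\sum_j\alpha_j\delta_{\gamma_j}$, a finite sum with all $\alpha_j>0$.
- **(S2)** The function $\hat a=\sum_y\hat p(y)k_y/m_{\hat P}(y)$ equals $1$ only at the $\gamma_j$. Also $\hat a''(\gamma_j)<0$ at interior atoms, and $\hat a'(\gamma_j)\ne0$ at atoms in $\{0,1\}$.

Recall that $\hat a\le1$, with equality at each atom (Lindsay, 1983).

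**Proposition 3.3.** *Assume (S1) and (S2), and let $\mu\to0$. If all atoms are interior, then*
$$\frac{1-\rho}{\mu^2}\to\min_j\frac{2\pi^2}{\alpha_j^2|\hat a''(\gamma_j)|}.$$
*If some atom is an endpoint, then*
$$\mu\log\frac1{1-\rho}\to\max_{j:\,\gamma_j\in\{0,1\}}\alpha_j|\hat a'(\gamma_j)| .$$

A single endpoint atom, such as a ceiling effect may produce, thus changes the time scale $1/(1-\rho)$ from quadratic to exponential in $1/\mu$.

## 4. Discussion

We have given a necessary and sufficient condition for geometric convergence of the regularized EM algorithm, together with its exact rate. Formula (3) shows that a sharply peaked estimate is reached slowly. This supports the use of a convex solver for small $\mu$, which WCC found to be faster in simulations.

Our results concern the exact update (2) and do not cover its sampling approximation. The constant in (5) may be large, so (4) is the more useful bound for moderate $t$. We have not determined whether the factor $1+t$ in (5) can be dropped, or whether exceptional values of $\mu$ actually occur for the Gaussian and Epanechnikov kernels.

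---

# Supplement

## A. Proofs of Main Paper Theorems

We use the rescaled objective
$$\mathcal L(P)=(1-\beta)\ell_{n,\mu}[P]=\sum_yv_y\log m_P(y)+\beta\int\log p\ \le\ 0$$
and the convex function $H(x)=x-1-\log x\ge0$. For $x>-1$,
$$H(1+x)=x^2\int_0^1\frac{\tau\,d\tau}{1+\tau x}.\tag{6}$$
The letter $C$ denotes a constant, independent of $t$, that may change from line to line.

### A.1. The limit

We begin with an identity for the likelihood gap.

**Lemma A.1.** *Let $\bar m$ be a positive vector such that $\bar a=\sum_yv_yk_y/\bar m(y)<1$ a.e. and $\bar p=\beta/(1-\bar a)$ is integrable. Put $\bar{\mathcal L}=\sum_yv_y\log\bar m(y)+\beta\int\log\bar p$. Then for every probability measure $P$,*
$$\bar{\mathcal L}-\mathcal L(P)=\sum_yv_yH\Big(\frac{m_P(y)}{\bar m(y)}\Big)+\beta\int H\Big(\frac p{\bar p}\Big)+\int(1-\bar a)\,dP_s .\tag{7}$$

*Proof.* The logarithmic terms on the two sides agree. The remaining terms cancel, because
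$$\sum_yv_y\frac{m_P(y)}{\bar m(y)}+\beta\int\frac p{\bar p}+\int(1-\bar a)\,dP_s=\int\bar a\,dP+\int(1-\bar a)\,dP=1=\sum_yv_y+\beta .\qquad\square$$

*Proof of Proposition 2.1.* Each $p_t$ is a bounded density with $p_t\ge\beta$, so $\beta\int k_y\le m_t(y)\le1$. Jensen's inequality for the densities $k_yp_t/m_t(y)$ gives the usual EM inequality
$$\mathcal L(P_{t+1})-\mathcal L(P_t)\ge\int(a_tp_t+\beta)\log\frac{p_{t+1}}{p_t}=\mathcal D(P_{t+1}\|P_t).$$
Since $\mathcal L\le0$, Pinsker's inequality yields $\|p_{t+1}-p_t\|_1\to0$.

**Identifying the limit.** Take a subsequence along which $m_t$ converges. Call the limit $m^*$, and define $a$ and $p^*$ from it. Along this subsequence,
$$(1-a)p_t-\beta=(p_t-p_{t+1})+(a_t-a)p_t\to0\quad\text{in }L^1,\tag{8}$$
and the convergence is a.e. along a further subsequence. The left side is at most $-\beta$ on $\{a\ge1\}$, so $a<1$ a.e. Hence $p_t\to p^*$ a.e. along the subsequence, and $\int p^*\le1$ by Fatou's lemma.

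The functions $\log p_t$ are bounded in $L^2$, since $\log^2p_t\le\log^2\beta+p_t$. They are therefore uniformly integrable. It follows that $\mathcal L(P_t)$ tends along the subsequence to the number $\bar{\mathcal L}$ of Lemma A.1 with $\bar m=m^*$. By monotonicity the whole sequence does.

By (7), $\bar{\mathcal L}$ bounds $\mathcal L$ on densities. Thus $\bar{\mathcal L}=(1-\beta)\ell^*$ and $\Delta_t\to0$. Identity (7) also shows that the marginals of every maximizing sequence of densities tend to $m^*$. So $m_t\to m^*$, and $m^*$ does not depend on $p_0$.

If $p^*$ is bounded, multiplying (8) by $p^*/\beta$ gives $p_t\to p^*$ in $L^1$. Then $p^*$ is a density with marginal $m^*$, and (7) shows that it is the unique maximizing density.

**Convergence of reciprocals.** Fix $\eta\in(0,1/2)$, and choose $T$ with $|a_t-a|\le\eta$ for $t\ge T$. Iterating (2) gives, a.e.,
$$p_t\ge\beta\,\frac{1-(1-\eta)^{t-T}}{1-(a-\eta)_+},$$
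so $\beta/p_t\le1-a+\eta+o(1)$ uniformly. Where $a\le1-2\eta$ we also have
$$p_t\le\frac{\beta}{1-a-\eta}+\|p_T\|_\infty(1-\eta)^{t-T},$$
so $\beta/p_t\ge1-a-\eta-o(1)$ uniformly there. Elsewhere $\beta/p_t\ge0\ge1-a-2\eta$. This proves $\|1/p_t-1/p^*\|_\infty\to0$.

In particular $p_t\to p^*$ a.e. By dominated convergence,
$$\|p_t-p^*\|_1=2\int(p^*-p_t)_++1-\int p^*\to1-\int p^*.$$

**Continuous models.** Now $a\le1$ everywhere, so all terms on the right of (7) are nonnegative. They vanish exactly for the measures described in the proposition. A weak limit point $P$ of $(P_t)$ exists by compactness. Any such point has $m_P=m^*$. Fatou's lemma, applied with nonnegative continuous test functions, shows that it dominates $p^*d\gamma$. Hence $\mathcal L(P)\ge\bar{\mathcal L}$, and $P$ is a maximizer. $\square$

From now on, put
$$r_t=\frac{p_t}{p^*},\quad e_t=r_t-1,\quad s_{t,y}=\frac{m_t(y)}{m^*(y)},\quad b_y=\frac{v_yk_y}{m^*(y)},\quad \epsilon_t=\max_y\Big|\frac1{s_{t,y}}-1\Big|,$$
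and let $g_t=(1-\beta)\Delta_t$. Then $a=\sum_yb_y$, $a_t=\sum_yb_y/s_{t,y}$ and $|a_t-a|\le a\epsilon_t$. Equations (2) and (7) become
$$r_{t+1}=a_tr_t+1-a,\qquad e_{t+1}=a_te_t+(a_t-a),\tag{9}$$
$$g_t=\sum_yv_yH(s_{t,y})+\beta\int H(r_t).\tag{10}$$
Note that $\beta\,d\gamma=(1-a)\,dP^*$. When $p^*$ is bounded we also have
$$\int b_y\,dP^*=v_y,\qquad\int b_yr_t\,dP^*=v_ys_{t,y},\qquad\mathcal D_t=\int H(r_t)\,dP^* .\tag{11}$$

### A.2. Upper bounds

*Proof of Theorem 2.3(a).* All constants in this proof depend only on the quantities listed in the theorem.

**Step 1: A global contraction.** By (9), $r_{t+1}$ is a convex combination of the $r_t/s_{t,y}$ and $1$, with weights $b_y$ and $1-a$. Thus $\log r_{t+1}\ge\sum_yb_y\log(r_t/s_{t,y})$. Integrating against $P^*$ gives
$$\mathcal D_{t+1}\le-\int a\log r_t\,dP^*+\sum_yv_y\log s_{t,y}=\mathcal D_t+\beta\int\log r_t+\sum_yv_y\log s_{t,y}=\mathcal D_t-g_t .$$
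By (10), $g_t\ge\int(1-a)H(r_t)\,dP^*\ge(1-\rho)\mathcal D_t$. Therefore
$$\mathcal D_{t+1}\le\rho\,\mathcal D_t,\qquad(1-\rho)\mathcal D_t\le g_t\le\mathcal D_t .\tag{12}$$
Since $r_t\ge\beta/p^*\ge1-\rho$, we have $\mathcal D_0\le-\log(1-\rho)$. This proves (4).

**Step 2: A preliminary uniform bound.** By (11), $s_{t,y}\ge1-\rho$. By (6), $H(s)\ge(s-1)^2/\{2\max(1,s)\}$. Together with (10) and (12), these give
$$\epsilon_t^2\le\frac{2\mathcal D_t}{(1-\rho)^2\min_yv_y}.\tag{13}$$
Hence $\epsilon_t\le C\rho^{t/2}$ and $\prod_t(1+\epsilon_t)\le C$. From (9), $\|e_{t+1}\|_\infty\le\rho(1+\epsilon_t)\|e_t\|_\infty+\rho\epsilon_t$. Since $\|e_0\|_\infty\le B/\beta$, iteration gives
$$\|e_t\|_\infty\le C\rho^t\Big(1+\sum_{i<t}\rho^{-i}\epsilon_i\Big).\tag{14}$$
In particular $\|e_t\|_\infty\le C\rho^{t/2}$.

**Step 3: Doubling the exponent.** For $c,\tau\in[0,1]$ and $x>-1$ we have $1+\tau x\le(1+x_+)(1+c\tau x)$. So (6) implies
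$$H(1+cx)\le c^2(1+x_+)H(1+x).$$
Let $x_y=r_t/s_{t,y}-1$. By Step 2, $|x_y|\le C\rho^{t/2}$. Where $a>0$, (9) reads $r_{t+1}=\sum_y(b_y/a)(1+ax_y)$. Convexity and the last display, with $c=a\le\rho$, give
$$H(r_{t+1})\le\rho\,(1+C\rho^{t/2})\sum_yb_yH(r_t/s_{t,y}).$$
This also holds where $a=0$, because $r_{t+1}=1$ there. By (11),
$$\int b_yH(r_t/s_{t,y})\,dP^*=\int b_yH(r_t)\,dP^*-v_yH(s_{t,y}).$$
The sum over $y$ of the right side is at most $\rho\,\mathcal D_t$. Consequently
$$\mathcal D_{t+1}\le\rho^2(1+C\rho^{t/2})\,\mathcal D_t ,$$
and so $\mathcal D_t\le C\rho^{2t}$. The bounds on $\Delta_t$ and $\|p_t-p^*\|_1$ follow from (12) and Pinsker's inequality. Now (13) gives $\epsilon_t\le C\rho^t$, and (14) gives $\|e_t\|_\infty\le C(1+t)\rho^t$. Multiplying by $\|p^*\|_\infty=\beta/(1-\rho)$ completes the proof. $\square$

**Remark.** Suppose the model is continuous, $p^*$ is bounded, and $P_0$ is any probability measure with $m_0>0$. Run $P_{t+1}=a_tP_t+\beta P_U$ with $m_t=m_{P_t}$. The absolutely continuous parts still satisfy (9). For $t\ge1$, $\mathcal D_t$ equals $\int H(r_t)\,dP^*$ plus the singular mass of $P_t$. The last term of (7) is at least $1-\rho$ times that mass. Step 1 therefore applies and gives $\mathcal D_t\le\rho^{t-1}\log\{1/(1-\rho)\}$.

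### A.3. Lower bounds

We need two lemmas. The first adapts the logarithmic convexity method of Agmon and Nirenberg (1967). When $p^*$ is bounded, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P^*)$, and $\nu_t=\|e_t\|$. By (11), $s_{t,y}-1=\langle b_y,e_t\rangle/v_y$. Since $s_{t,y}\ge1-\rho$,
$$\max_y|s_{t,y}-1|+\epsilon_t\le C\nu_t .\tag{15}$$

**Lemma A.2.** *Suppose $p^*$ is bounded. Then either $\nu_t=O(\theta^t)$ for some $\theta\in(0,\rho)$, or the iterates have exact rate $\rho$.*

*Proof.* Suppose the first alternative fails. Then no $\nu_t$ is zero, since $p^*$ is a fixed point. By Theorem 2.3(a), $\limsup\nu_t^{1/t}=\rho$ and $\sum\nu_t<\infty$.

Define the bounded self-adjoint operator $Je=ae-\sum_yb_y\langle b_y,e\rangle/v_y$. Using $1/s-1=-(s-1)+(s-1)^2/s$ in (9), we obtain
$$e_{t+1}=Je_t+\xi_t,\qquad\xi_t=(a_t-a)e_t+\sum_yb_y\frac{(s_{t,y}-1)^2}{s_{t,y}} .$$
By (15), $\|\xi_t\|\le C\nu_t^2$. Self-adjointness gives
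$$\nu_{t+1}^2=\langle e_t,e_{t+2}-\xi_{t+1}\rangle+\langle\xi_t,e_{t+1}\rangle\le\nu_t\nu_{t+2}+C\nu_t\nu_{t+1}(\nu_t+\nu_{t+1}).$$
So the ratios $q_t=\nu_{t+1}/\nu_t$ satisfy $q_t\le q_{t+1}+C(\nu_t+\nu_{t+1})$. The errors are summable, so $q_t$ has a limit in $[0,\infty]$. This is also the limit of $\nu_t^{1/t}$, and hence equals $\rho$.

Since $\|e_t\|_\infty\to0$, (6) gives $\mathcal D_t\sim\nu_t^2/2$. Thus $\mathcal D_{t+1}/\mathcal D_t\to\rho^2$, and $\Delta_t^{1/t}\to\rho^2$ by (12). The last two limits in Definition 2.2 follow from
$$\frac{\nu_t^2}{C(1+t)\rho^t}\le\frac{\nu_t^2}{\|e_t\|_\infty}\le\|p_t-p^*\|_1\le\|p_t-p^*\|_\infty\le C(1+t)\rho^t.\qquad\square$$

The second lemma describes what happens when the marginals converge faster than a power of $a$. It does not assume that $p^*$ is bounded.

**Lemma A.3.** *Suppose $\epsilon_t=O(\theta^t)$ and $0<\theta<\theta'<1$. Let $\tilde k_y$ and $\tilde p_0$ be bounded complex functions on a set $X$. Using the numbers $m_t(y)$ of the original iteration, define*
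$$\tilde a_t=\sum_y\frac{v_y\tilde k_y}{m_t(y)},\qquad\tilde a=\sum_y\frac{v_y\tilde k_y}{m^*(y)},\qquad\tilde p_{t+1}=\tilde a_t\tilde p_t+\beta .$$
*If $|\tilde a|\ge\theta'$ on $X$, then $\Psi_t=\tilde a^{-t}\{(1-\tilde a)\tilde p_t-\beta\}$ converges uniformly on $X$.*

*Proof.* Substitution gives
$$\Psi_{t+1}=\frac{\tilde a_t}{\tilde a}\Psi_t+\beta\,\frac{\tilde a_t-\tilde a}{\tilde a^{\,t+1}} .$$
Since $|\tilde a_t-\tilde a|\le C\theta^t$, we have $|\Psi_{t+1}-\Psi_t|\le C\theta^t|\Psi_t|+C(\theta/\theta')^t$. This shows first that the $\Psi_t$ are uniformly bounded, and then that their increments are uniformly summable. $\square$

*Proof of Theorem 2.3(b).* For a positive integer $j$ and a rational $\theta\in(0,\rho)$, let $\mathcal A_{j,\theta}$ be the set of $p_0\in\mathcal S_B$ with $\nu_t\le j\theta^t$ for all $t$. It is closed, since each $p_t$ depends continuously on $p_0$. The space $\mathcal S_B$ is complete. By Lemma A.2 and Baire's theorem, it suffices to show that $\mathcal A_{j,\theta}$ has empty interior.

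Suppose otherwise. Mix an interior point with a small amount of the uniform density. This gives $p_0$ and $\eta>0$ such that $p_0+u\in\mathcal A_{j,\theta}$ whenever $\int u=0$ and $\|u\|_\infty\le\eta$. Choose $\theta'\in(\theta,\rho)$. The set $E=\{a>\theta'\}$ has measure $|E|>0$. Let $\Pi_i=a_0\cdots a_{i-1}$ be computed along the iterates from $p_0$, with $\Pi_0=1$.

Fix $t$. Lyapunov's convexity theorem implies that, given finitely many integrable functions on $E$, some measurable subset of $E$ carries half of the integral of each. Hence there is $u$ with $|u|=\eta\mathbf 1_E$ such that $\int u=0$ and $\int k_y\Pi_iu=0$ for all $y$ and all $i<t$.

By induction, the iterates from $p_0+u$ are $p_i+\Pi_iu$ for $i\le t$, because the two sequences have the same marginals before time $t$. Both initial densities lie in $\mathcal A_{j,\theta}$, so
$$2j\theta^t\ge\|\Pi_tu/p^*\|\ge\int|\Pi_tu|\ge\eta|E|\,(\theta')^t\prod_{i<t}\min_y\frac1{s_{i,y}} .$$
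The factors in the product are positive and tend to $1$. Taking $t$-th roots and letting $t\to\infty$ gives $\theta\ge\theta'$, a contradiction. $\square$

*Proof of Theorem 2.3(c).* Here $\rho=1$. Since $\Delta_t\to0$, the limit superior is at most $1$. Suppose it is smaller, so that $g_t=O(\theta^{2t})$ for some $\theta\in(0,1)$. By (10), $\epsilon_t=O(\theta^t)$.

Fix $\theta'\in(\theta,1)$, and apply Lemma A.3 to the original $k_y$ and $p_0$ on $X=\{\theta'\le a<1\}$. Choose $T$ so that $|\Psi_t-\Psi_T|\le\beta/4$ on $X$ for $t\ge T$. Because $p_T$ is bounded, there is $\theta''\in(\theta',1)$ such that $|\Psi_T+\beta|\le\beta/4$ on $E=\{\theta''\le a<1\}$. This set has positive measure, since $\rho=1$ and $a<1$ a.e.

On $E$, for $t\ge T$, we get $e_t=a^t\Psi_t/\beta\le-(\theta'')^t/2$. Since $H(1+x)\ge x^2/2$ for $-1<x\le0$, (10) gives $g_t\ge\beta|E|(\theta'')^{2t}/8$. This contradicts $g_t=O(\theta^{2t})$. $\square$

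### A.4. The smoothness threshold

*Proof of Theorem 2.4(a).* The function $a$ has modulus $\omega$ and is at most $1$. If $a(\gamma_0)=1$, then $p^*(\gamma)\ge\beta/\{C\omega(|\gamma-\gamma_0|)\}$, which is not integrable. This contradicts $\int p^*\le1$. So $\max a<1$, and $p^*$ is a continuous bounded density. By Proposition 2.1, every maximizer has absolutely continuous part $p^*$ and hence equals $P^*$. $\square$

*Proof of Theorem 2.4(b).* We take $\hat p(1)=1$, $k_1=k=1-f$ and $k_0=f$, where $f$ vanishes only at $0$ and $1$. Flat pieces of $f$ at widely separated scales will favor the two endpoints alternately.

**Step 1: The model.** Choose $\tau\in(0,1/4)$ with $\beta(1+3\tau)<1$. Since $1/\omega$ is integrable, for large $A$ the function $f_0=\min(1,A\omega)$ satisfies $f_0(1/4)=1$ and $\int_0^{1/4}(1/f_0-1)\le\tau$.

For $\eta\in(0,1)$ and $u\in(0,1]$ let
$$\Phi_\eta(u)=\frac1u-\frac1{u+\eta(1-u)} .$$
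Then $0\le\Phi_\eta(u)\le1/u$, $\Phi_\eta(1)=0$, and $\Phi_\eta(u)\to0$ as $\eta\to0$. Put $\kappa_j=\tau10^{-j}$ for $j\ge1$. By dominated convergence we can successively choose $\eta_1>\eta_2>\cdots>0$ with $\eta_j\le\kappa_j/j$ and
$$2\int_0^{1/4}\Phi_{\eta_j}(f_0)+\sum_{i<j}\kappa_i\eta_i\Phi_{\eta_j}(\eta_i)\le\frac{\kappa_j}{18}.\tag{16}$$

Let $x_j\in(0,1/4)$ solve $f_0(x_j)=\eta_j$. For a set $I$ of indices, define
$$\sigma_I(u)=\inf\Big\{x\ge0:\ x+\sum_{j\in I,\ x_j\le x}\kappa_j\eta_j\ge u\Big\}.$$
This function is nondecreasing and 1-Lipschitz, and it vanishes only at $0$. It sends Lebesgue measure to Lebesgue measure plus atoms of mass $\kappa_j\eta_j$ at the points $x_j$, $j\in I$. Set
$$f(\gamma)=f_0(\sigma_{\rm odd}(\gamma))\ \text{ on }[0,\tfrac12],\qquad f(\gamma)=f_0(\sigma_{\rm even}(1-\gamma))\ \text{ on }[\tfrac12,1].$$
Since $\sum\kappa_j\eta_j<1/4$, we have $f=1$ near $1/2$. Since $\omega$ is subadditive, $f$ has modulus $\omega$. For every Borel $\Phi\ge0$ with $\Phi(1)=0$,
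$$\int_0^{1/2}\Phi(f)=\int_0^{1/4}\Phi(f_0)+\sum_{j\text{ odd}}\kappa_j\eta_j\Phi(\eta_j),$$
and the same formula holds on $[1/2,1]$ with even $j$.

Taking $\Phi(u)=1/u-1$ gives $\int1/f\le1+3\tau<1/\beta$.

Next take $\Phi=\Phi_{\eta_j}$. The $j$-th term is $\kappa_j(1-\eta_j)/(2-\eta_j)\ge\kappa_j/3$. Later terms total at most $\sum_{i>j}\kappa_i=\kappa_j/9$. By (16), all terms other than the $j$-th, on both halves, total at most $\kappa_j/6$. Therefore
$$\int_0^1\Phi_{\eta_j}(f)\ge\frac{\kappa_j}3,\qquad\frac{\int_0^{1/2}\Phi_{\eta_j}(f)}{\int_0^1\Phi_{\eta_j}(f)}\ \begin{cases}\ge2/3,&j\text{ odd},\\ \le1/3,&j\text{ even}.\end{cases}\tag{17}$$

**Step 2: The maximizers.** Apply Lemma A.1 with $\bar m=1-\beta$, so that $\bar a=k$ and $\bar p=\beta/f$. Put $\lambda=1-\int\bar p>0$. Each probability measure
$$\bar p\,d\gamma+\lambda\{c\,\delta_0+(1-c)\delta_1\},\qquad0\le c\le1,$$
has marginal $\int k\bar p+\lambda=1-\beta$. By (7), these are exactly the maximizers.

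**Step 3: The iterates.** We use the rescaling of Kingman (1978). Let $W_0=1$ and $W_{t+1}=W_tm_t(1)/(1-\beta)$. With $p_0\equiv1$, (2) gives
$$W_tp_t=k^t+\beta\sum_{i=1}^tW_ik^{t-i}.$$
Integrating and summing shows that $S_T=\sum_{t\le T}W_t$ satisfies $S_T\le(1+\beta S_T)\int1/f$. Since $\beta\int1/f<1$, we have $\sum_tW_t<\infty$.

Put $V(z)=1+\beta\sum_{t\ge1}W_tz^t$. For $0<z\le1$ we then have $\sum_tz^tW_tp_t=V(z)/(1-zk)$ on $(0,1)$. With $z_j=1-\eta_j$,
$$\sum_t(1-z_j^t)W_t(p_t-\bar p)=\frac{V(1)}f-\frac{V(z_j)}{1-z_jk}-\frac{V(1)-V(z_j)}f=V(z_j)\,\Phi_{\eta_j}(f).\tag{18}$$
The series converges absolutely in $L^1$.

Let $Z_j=\sum_t(1-z_j^t)W_t$. Integrating (18) over $[0,1]$ gives $\lambda Z_j=V(z_j)\int\Phi_{\eta_j}(f)\ge\kappa_j/3$. So the probability weights $w_j(t)=(1-z_j^t)W_t/Z_j$ satisfy $w_j(t)\le3t\eta_jW_t/\kappa_j\le3tW_t/j$. In particular, they tend to zero as $j\to\infty$ for each fixed $t$. Integrating (18) over $[0,1/2]$ gives
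$$\sum_tw_j(t)\,\frac{P_t([0,1/2])-\int_0^{1/2}\bar p}{\lambda}=\frac{\int_0^{1/2}\Phi_{\eta_j}(f)}{\int_0^1\Phi_{\eta_j}(f)} .$$
If $P_t([0,1/2])$ converged, the left side would converge as $j\to\infty$. This is ruled out by (17).

Finally, $p_t=\beta$ on a fixed neighborhood of $1/2$ for all $t\ge1$, so a weak limit could have no atom at $1/2$. Weak convergence would then imply convergence of $P_t([0,1/2])$. Hence there is no weak limit. $\square$

### A.5. The uniform initial density

*Proof of Theorem 2.6.* By Theorem 2.4(a), $\rho<1$ for every $\mu$. Suppose that $p^*\not\equiv1$ and that the rate is not exact. By Lemma A.2 and (15), $\nu_t+\epsilon_t=O(\theta^t)$ for some $\theta\in(0,\rho)$. Fix $\theta'\in(\theta,\rho)$.

**Step 1: Choosing a piece.** The function $a$ is continuous and nonconstant. So some point $\gamma_0$ with $a(\gamma_0)=\rho$ is a limit of points $\gamma_i$ with $a(\gamma_i)<\rho$. Passing to a subsequence, we may assume that all these points lie in one interval $I$ of Definition 2.5.

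Let $R_y$ and $\chi$ be the functions for $I$. Let $Z$ be the finite set of poles of the $R_y$ on the Riemann sphere, and put $\tilde a=\sum_yv_yR_y/m^*(y)$. Then $\tilde a$ is a nonconstant rational function. The points $\chi(\gamma_i)$ differ from $z_0=\chi(\gamma_0)$ and converge to it, and $z_0\notin Z$.

**Step 2: Analytic continuation.** Let $O=\{w:|w|>\theta'\}\cup\{\infty\}$, and let $\Omega$ be the component of $\tilde a^{-1}(O)$ in the sphere that contains $z_0$. Apply Lemma A.3 with $\tilde k_y=R_y$ and $\tilde p_0=1$ on compact subsets of $\Omega\setminus Z$. It shows that $\Psi_t$ converges to a holomorphic function $\Psi$ on the connected open set $\Omega\setminus Z$.

On a neighborhood of $\gamma_0$ in $I$ we have $\Psi_t\circ\chi=\beta a^{-t}e_t$, whose $L^2$ norm there is $O((\theta/\theta')^t)$. So the continuous function $\Psi\circ\chi$ vanishes on that neighborhood. The zeros of $\Psi$ therefore accumulate at $z_0$, and $\Psi\equiv0$.

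The set $\tilde a(\Omega)$ is open by the open mapping theorem. It is closed in $O$, because the sphere is compact and $\Omega$ is closed in $\tilde a^{-1}(O)$. Hence $\tilde a(\Omega)=O$, and $\tilde a(z_1)=1$ for some $z_1\in\Omega$. If $z_1\notin Z$, then $\Psi_t(z_1)=-\beta$ for all $t$, contradicting $\Psi\equiv0$. We conclude that
$$\tilde a(z_1)=1\quad\text{for some }z_1\in Z.\tag{19}$$
If the $R_y$ are polynomials, then $Z\subset\{\infty\}$ and $\tilde a(\infty)=\infty$. So (19) is impossible, which proves the piecewise polynomial case.

**Step 3: Condition (19) holds only at isolated values of $\mu$.** Let $c(\beta)$ be the vector with entries $v_y/m^*(y)$. For $\beta\in(0,1)$ and positive vectors $c$ with $\max_\gamma c\cdot k(\gamma)<1$, consider the real-analytic system
$$\beta\int\frac{k_y}{1-c\cdot k}-\frac{(1-\beta)\hat p(y)}{c_y}=0\quad\text{for all }y .$$
The vector $c(\beta)$ solves it. Conversely, for any solution the function $\beta/(1-c\cdot k)$ has marginal $(v_y/c_y)_y$ and mass $\beta+\sum_yv_y=1$. By Lemma A.1 it is the maximizer, so $c=c(\beta)$.

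The Jacobian of the system in $c$ is
$$\beta\int\frac{kk^\top}{(1-c\cdot k)^2}+\operatorname{diag}(v_y/c_y^2),$$
which is positive definite. By the analytic implicit function theorem, $c(\beta)$ is real-analytic on $(0,1)$. Also $c_y(\beta)\le(1-\beta)/(\beta\int k_y)\to0$ as $\beta\to1$.

Fix a piece, a point $z\in Z$ and a local coordinate at $z$. The constant term of the Laurent series of $\sum_yc_yR_y$ at $z$ is a linear functional $\Lambda(c)$. Condition (19) at $z$ requires $\Lambda(c(\beta))=1$. The analytic function $\Lambda(c(\beta))-1$ tends to $-1$ as $\beta\to1$, so its zeros do not accumulate in $(0,1)$. There are finitely many pieces and poles, and we let $\mathcal E$ be the corresponding set of values of $\mu$. $\square$

## B. Proofs for the Measurement Kernel Models

*Proof of Corollary 3.1.* The binomial model is polynomial in $\gamma$. In the other cases the normalizing sum in (1) is bounded away from zero, so the model is Lipschitz.

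For the Gaussian kernel, $k_y\propto e^{-y^2/(2h^2)}\chi^y$ with $\chi=e^{N\gamma/h^2}$, which is rational in $\chi$ after normalization. The Epanechnikov model is piecewise rational in $\gamma$.

For the Laplace kernel and $N\gamma\in[j,j+1]$, the unnormalized vector has the form $e^{-N\gamma/h}U+e^{N\gamma/h}U'$ with fixed nonzero nonnegative vectors $U,U'$. For the triangular kernel it is, between consecutive breakpoints, a convex combination of its values at those breakpoints. In both cases the normalized vector is $(1-\chi)u+\chi u'$ for fixed probability vectors $u,u'$ and a continuous function $\chi$. These two models are therefore piecewise polynomial. $\square$

*Proof of Theorem 3.2.* The model is Lipschitz, so $\rho<1$ and $\int p^*=1$. Choose $\gamma_0$ with $a(\gamma_0)=\rho$. Since $a$ is a positive combination of the $k_y$, we have $a(\gamma)\ge\rho e^{-L|\gamma-\gamma_0|}$. The function $x\mapsto(1-\rho e^{-Lx})^{-1}$ is decreasing, so
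$$1=\int p^*\ge\beta\int_0^1\frac{dx}{1-\rho e^{-Lx}}=\frac\beta L\log\Big(1+\frac{e^L-1}{1-\rho}\Big).$$
Rearranging gives the bound.

For equality take $N=1$, $\hat p(1)=1$, $k_1=e^{-L\gamma}/2$ and $k_0=1-k_1$. Both logarithms are $L$-Lipschitz. Here $a=\rho e^{-L\gamma}$, so the display is an equality. The model is polynomial in $\chi=e^{-L\gamma}$ and $p^*$ is nonconstant, so Theorem 2.6 gives the exact rate. $\square$

*Proof of Proposition 3.3.* By Theorem 2.4(a), $P^*$ is a probability measure that maximizes $\ell_{n,\mu}$ over all probability measures. Hence
$$\ell_{n,0}[P^*]\ge\ell_{n,\mu}[P^*]\ge\ell_{n,\mu}[(1-\beta)\hat P+\beta P_U]\ge\ell_{n,0}[\hat P]+\log(1-\beta)+\mu\log\beta .$$
By compactness and (S1), $P^*\to\hat P$ weakly as $\mu\to0$. Thus $m^*\to m_{\hat P}$ and $a\to\hat a$ in $C^2$.

Take small disjoint closed intervals $I_j$ that are neighborhoods of the $\gamma_j$ in $[0,1]$. Let $d_j=\min_{I_j}(1-a)$, attained at $\gamma_{j,\mu}$. By (S2), $d_j\to0$, $\gamma_{j,\mu}\to\gamma_j$, and $1-\rho=\min_jd_j$ for small $\mu$. Shrinking $I_j$ does not change $d_j$ once $\mu$ is small. Weak convergence gives
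$$\beta\int_{I_j}\frac1{1-a}\to\alpha_j .\tag{20}$$
Fix $\eta\in(0,1)$.

**Case 1: $\gamma_j$ is interior.** For $I_j$ and $\mu$ small enough, Taylor's theorem places $1-a$ on $I_j$ between the two functions $d_j+\sigma(\gamma-\gamma_{j,\mu})^2/2$ with $\sigma=(1\pm\eta)|\hat a''(\gamma_j)|$. The integrals of their reciprocals over $I_j$ are asymptotic to $\pi\sqrt{2/(\sigma d_j)}$. Using (20) and $\beta\sim\mu$, and letting $\eta\to0$, we obtain
$$d_j\sim\frac{2\pi^2\mu^2}{\alpha_j^2|\hat a''(\gamma_j)|}.$$

**Case 2: $\gamma_j$ is an endpoint.** For $I_j$ and $\mu$ small enough, $a$ is monotone on $I_j$ with its maximum at $\gamma_j$. Moreover $1-a$ lies between the functions $d_j+\sigma|\gamma-\gamma_j|$ with $\sigma=(1\pm\eta)|\hat a'(\gamma_j)|$. The integrals of their reciprocals are asymptotic to $\sigma^{-1}\log(1/d_j)$. By (20), letting $\eta\to0$,
$$\mu\log(1/d_j)\to\alpha_j|\hat a'(\gamma_j)| .$$

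Both conclusions now follow from $1-\rho=\min_jd_j$. $\square$
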